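# How Many Assets Can a Deep Learning Factor Model Hold? The Limit of Precision Matrix Estimation with Strong Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a logarithm, how many assets a neural network factor model can contain before the precision matrix of the returns ceases to be estimable. Each of $J$ returns is a network of $d$ observed factors plus noise. The activation is $\max(t,0)^\beta$, and the weights are drawn independently across assets. The factors are then pervasive, and each asset can be fitted at a nearly parametric rate from $n$ periods. In a linear model, these properties allow $J$ to be almost exponential in $n$. We prove that here the optimal spectral norm error is $\sqrt{J^{(2\beta+d)/(2\beta+d+1)}/n}$, up to a factor $\sqrt{\log n}$, for every fixed depth and width. The limit is therefore $J\approx n^{1+1/(2\beta+d)}$. The least squares plug-in estimator of Caner and Daniele can fail already at $J\approx n$, whereas a joint selection of the fitted networks reaches the limit.

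## 1 Introduction

Neural networks have become a common tool for modeling asset returns, see e.g. Gu, Kelly and Xiu (2020). Portfolio choice requires the precision matrix of those returns, and the number of assets $J$ often exceeds the number of periods $n$. It is therefore important to know how large $J$ can be.

For linear models with observed pervasive factors, Fan, Liao and Mincheva (2011) obtain the spectral norm rate $s_n\sqrt{\log J/n}$, where $s_n$ measures the sparsity of the error covariance matrix. Caner and Daniele (2022) treat non-linear models by fitting one network to each asset. Their estimator has since been used in applied work (Caner, Capponi, Sun and Tan, 2026). For $d$ factors and smoothness $\beta$, their Theorem 4 gives the rate $J^2s_nn^{-\beta/(2\beta+2d)}(\log n)^4$, which needs $J\ll n^{\beta/(4\beta+4d)}$.

They attribute this restriction to the non-linearity and to eigenvalue conditions that permit weak factors. The second cause is familiar. A linear factor with a loading vector of length one has $J$ loadings, each measured with error $n^{-1/2}$, so difficulties begin at $J\approx n$. This leaves open whether non-linearity has a price of its own when the factors are strong.

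In this paper, we show that it does, and we compute the price. We work in a submodel that is favorable to deep learning. Every asset is exactly a network with a fixed architecture, and the weights are a random sample from a fixed density.

Our first contribution is a lower bound. With probability approaching one, every estimator has spectral norm error at least $c\min(1,r_n)$, where
$$r_n:=\sqrt{\frac{J^{(2\beta+d)/(2\beta+d+1)}}{n}}.\tag{1}$$
Thus polynomial dependence on $J$ cannot be removed by assuming pervasive factors, a correct finite architecture, or a known error covariance matrix.

As our second contribution, we construct an estimator that attains (1) up to $\sqrt{\log n}$. Among the networks that are close to the least squares fits, it chooses those whose kinks are most evenly spread over the factor space. It is consistent for portfolios that are polynomially larger than the sample.

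Third, we locate the limit of the original plug-in construction. In our model it is consistent nearly up to $J=n$, and we give an example in which it is inconsistent once $J$ exceeds a multiple of $n$.

As an illustration, take three factors, ReLU activation ($\beta=1$) and bounded $s_n$. The condition of Caner and Daniele is $J\ll n^{1/16}$. Up to logarithms, the true limit in our model is $n^{6/5}$, and for additive networks it is $n^{4/3}$.

Recent related papers consider other targets or other structures. Feng (2023) studies non-linear models with latent factors, and Caner, Capponi, Daniele and Stojnic (2025) study dense precision matrices. To our knowledge, the rate (1) is new.

Several of our tools are known. The link between random ReLU units and Sobolev spaces goes back to Bach (2017). For one hidden layer, our Lemma A.3 is essentially one half of Theorem 2.3 of Liu, Mao and Xu (2025). We prove it by a Radon transform argument in the spirit of Ongie et al. (2020). Lemma A.4 uses local polynomial approximation as in DeVore and Popov (1988), and Lemma A.5 follows the random feature literature (Rudi and Rosasco, 2017).

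Section 2 introduces the model. Section 3 gives the lower bound, and Section 4 analyzes the two estimators. Section 5 covers additive networks, and Section 6 concludes. All proofs are in the Appendix.

## 2 Deep Learning Factor Model

For assets $j=1,\dots,J$ and periods $i=1,\dots,n$, we observe factors $X_i\in\mathcal X:=[-1,1]^d$ and returns
$$Y_{j,i}=f_j(X_i)+u_{j,i}.$$

### 2.1 Multilayer Neural Networks

Fix integers $\beta\ge1$ and $L\ge1$, and widths $p_1,\dots,p_L\ge1$. Put $\sigma(t):=t_+^\beta$, where $t_+:=\max(t,0)$. Define
$$z_0:=x,\qquad z_l:=\sigma(W_lz_{l-1}+v_l)\in\mathbb R^{p_l},\qquad f_\theta(x):=W_{L+1}z_L+v_{L+1}.$$
The vector $\theta$ collects all weights and biases, and ranges over the cube $\Theta$ of vectors with entries in $[-1,1]$. Let $\mathcal F:=\{f_\theta:\theta\in\Theta\}$. The map $(\theta,x)\mapsto f_\theta(x)$ is Lipschitz, and $\mathcal F$ is bounded in the Sobolev space $\mathcal W^{\beta,\infty}(\mathcal X)$.

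Let $\mathcal P$ be the polynomials of degree at most $\beta^L$. A function *has a kink* in a set if it agrees there with no element of $\mathcal P$. For ReLU networks, this means that it is not affine on the set.

### 2.2 Assumptions

Let $\kappa>1$ be a constant.

**Assumption 1.** $f_j=f_{\theta_j}$, where the $\theta_j$ are iid with a fixed density $p_\Theta$ on $\Theta$, and $1/\kappa\le p_\Theta\le\kappa$.

**Assumption 2.**

(i) The $X_i$ are iid with a fixed density $p_X$ on $\mathcal X$, and $1/\kappa\le p_X\le\kappa$.

(ii) The vectors $u_i=(u_{1,i},\dots,u_{J,i})'$ are iid and centered, with $\|u_{j,i}\|_{\psi_2}\le\kappa$. Their covariance matrix $\Sigma_u$ has eigenvalues in $[1/\kappa,\kappa]$ and at most $s_n$ nonzero entries per row.

(iii) The weights, the factors and the errors are mutually independent.

Given the weights, let $\Sigma^f$ be the covariance matrix of $(f_j(X_1))_{j\le J}$. The target is the precision matrix of the realized cross-section,
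$$\Omega:=\Sigma_y^{-1},\qquad \Sigma_y:=\Sigma^f+\Sigma_u.$$

Throughout, $n\to\infty$ and $J=J_n\to\infty$. Probabilities include the draw of the weights, and "wpa1" means with probability approaching one. For matrices, $\|\cdot\|$ is the spectral norm. Positive constants $c,C$ may change from line to line and may depend on $d,\beta,\kappa$ and the architecture. We write
$$\nu:=\beta+\frac{d+1}2,\qquad k_J:=\Big\lceil\frac{\log_2J}{2\nu}\Big\rceil,\qquad h_J:=2^{-k_J}.$$
Then $\nu\ge2$, $Jh_J^{2\nu}\asymp1$ and $r_n^2\asymp Jh_J/n$.

## 3 Lower Bound for the Precision Matrix of the Returns

### 3.1 Strong Factors and Induced Weak Factors

The model satisfies the usual definitions of strong factors.

**Lemma 1.** Under Assumptions 1 and 2, for each fixed $k$, the $k$-th largest eigenvalue of $\Sigma^f/J$ is bounded away from zero wpa1. The same holds for the smallest eigenvalue of $\mathbf B'\mathbf B/J$, where $\mathbf B$ is the $J\times d$ matrix of population linear betas.

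Nevertheless, the cross-section creates weak factors of its own. The following calculation gives the intuition. About $Jh$ assets contain a unit that is active only within distance $h$ of a given vertex of $\mathcal X$. Such a unit resembles a far out-of-the-money option and has variance of order $h^{2\beta+d}$. Together these units form a factor of strength $Jh^{2\beta+d+1}$.

At $h\approx h_J$, this factor is as strong as the noise, so it matters for $\Omega$. It has about $Jh_J$ loadings, each with error $n^{-1/2}$. This suggests the error $\sqrt{Jh_J/n}\asymp r_n$.

### 3.2 Main Theorem

**Theorem 1.** Let Assumptions 1 and 2 hold with $X_i$ uniform. Let the $u_{j,i}$ be iid with variance one and a density $q$ such that
$$\int\big(\sqrt{q(u-t)}-\sqrt{q(u)}\big)^2du\le\kappa t^2\quad\text{for all }t.\tag{2}$$
Then there is $c>0$ such that
$$\inf_{\hat\Omega}P\big(\|\hat\Omega-\Omega\|\ge c\min(1,r_n)\big)\to1.$$
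The infimum is over all estimators, including those that know the architecture, $p_\Theta$, $p_X$ and $q$.

Remarks on Theorem 1.

1. The bound concerns typical cross-sections. It therefore also gives a minimax lower bound over the cross-sections with the pervasiveness properties of Lemma 1.

2. Condition (2) holds for the normal density, and for $q(u)=a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$ with $a$ chosen to give variance one. In the second case, after dividing the returns by a constant, the model satisfies Assumptions 1, 2, 4 and 5 of Caner and Daniele (2022) with $s_n=1$.

3. Depth and width do not affect the exponent. A smoother activation makes the problem harder, because the induced weak factor is spread over more assets.

## 4 Precision Matrix Estimators for the Returns

### 4.1 An Estimator That Attains the Bound

Let $\epsilon_n:=C_0\sqrt{\log n/n}$, with $C_0$ a sufficiently large constant. Split the periods into two halves. On the first half, compute
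$$\hat f_j\in\arg\min_{f\in\mathcal F}\sum_i\big(Y_{j,i}-f(X_i)\big)^2,$$
with ties broken by a fixed measurable rule that uses only the data of asset $j$. Let $\hat\Sigma_u^{Th}$ be the second moment matrix of the residuals, with entries of absolute value at most $\epsilon_n$ set to zero, as in Bickel and Levina (2008).

Let $\mathcal D_k$ be the partition of $\mathcal X$ into $2^{kd}$ equal cubes. For a cube $Q$, let $tQ$ be the concentric cube that is $t$ times as wide, and put $Q^*:=4Q\cap\mathcal X$. Define the *congestion* of $J$ networks as
$$\Gamma(g_1,\dots,g_J):=\max_{0\le k\le k_J}\ \max_{Q\in\mathcal D_k}\ \frac{2^k}{J}\,\#\{j:g_j\text{ has a kink in }Q^*\}.$$
We select
$$(\tilde f_1,\dots,\tilde f_J)\in\arg\min\big\{\Gamma(g_1,\dots,g_J):g_j\in\mathcal F,\ \|g_j-\hat f_j\|_{L^2(\mathcal X)}\le\epsilon_n\text{ for all }j\big\}.\tag{3}$$
The objective is lower semicontinuous in the weights and the constraint set is compact, so a measurable minimizer exists.

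Let $\tilde\Sigma^f$ be the sample covariance matrix of $(\tilde f_j(X_i))_{j\le J}$ over the second half. The estimator is the inverse of
$$\tilde\Sigma_y:=\tilde\Sigma^f+\hat\Sigma_u^{Th}.$$
It does not use $p_\Theta$, $p_X$ or $s_n$.

**Theorem 2.** Under Assumptions 1 and 2, wpa1,
$$\|\tilde\Sigma_y^{-1}-\Omega\|\le C\Big(r_n+\frac{s_n}{\sqrt n}\Big)\sqrt{\log n},$$
provided that the right side tends to zero.

**Corollary 1.** Let $s_n$ be bounded. Consistent estimation of $\Omega$ is possible if $J=o\big((n/\log n)^{1+1/(2\beta+d)}\big)$. In the setting of Theorem 1, it is impossible unless $J=o\big(n^{1+1/(2\beta+d)}\big)$.

Remarks on Theorem 2.

1. The two bounds differ by $\sqrt{\log n}$ whenever $s_n\le\sqrt n\,r_n$, in particular for $s_n\le J^{3/8}$. We do not know whether this logarithm is needed.

2. Smooth errors in the fits do little harm, since they lie along strong factors, which $\Omega$ nearly annihilates. Rough errors occur only near kinks. Step (3) ensures that only a fraction $O(h)$ of the assets have such an error in any cube of side $h\ge h_J$.

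3. The upper bound concerns the network submodel, not the whole Sobolev ball. The exponent is proved for factors on a cube, the support used by Caner and Daniele. We assume exact minimization and do not claim a fast algorithm for (3).

### 4.2 The Least Squares Plug-In Estimator

The construction of Caner and Daniele has no step like (3). Compute $\hat f_j$ and $\hat\Sigma_u^{Th}$ from the full sample, let $\hat\Sigma^f$ be the sample covariance matrix of the fitted values, and put $\hat\Sigma_y:=\hat\Sigma^f+\hat\Sigma_u^{Th}$.

**Theorem 3.** Let Assumptions 1 and 2 hold.

(i) Wpa1, $\|\hat\Sigma_y^{-1}-\Omega\|\le C(\sqrt J+s_n)\sqrt{\log n/n}$, provided that the right side tends to zero.

(ii) Let $\beta=L=p_1=1$, let $X_i$ be uniform, and let $u_i\sim N(0,I_J)$. There are $c,C_1>0$ such that, if $J\ge C_1n$, then wpa1
$$\inf_{S\succ0}\|(\hat\Sigma^f+S)^{-1}-\Omega\|\ge c.$$

Remarks on Theorem 3.

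1. Part (ii) holds for every $d$ and for the correctly specified network class. No choice of a positive definite error covariance estimate repairs the failure.

2. In that example, Theorem 2 gives consistency almost up to $J=n^{1+1/(d+2)}$. The gain from step (3) is therefore polynomial. Least squares fails because a positive fraction of its fits have a spurious kink at the same vertex, and these kinks form a factor that does not exist.

## 5 Additive Non-linear Factor Models

Caner and Daniele also study additive models. Accordingly, let
$$f_j(x)=\sum_{m=1}^df_{\theta_{j,m}}(x_m),$$
where each component is a univariate network as in Section 2.1. Impose Assumption 1 on the stacked vector $\theta_j$. Let $\mathcal F$ be this additive class, set $\nu:=\beta+1$, and let $\Gamma$ be the largest of the $d$ univariate congestions.

**Theorem 4.** In the additive model, Theorems 1 and 2 hold with
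$$r_n=\sqrt{J^{(2\beta+1)/(2\beta+2)}/n}.$$

Remark. Additivity removes $d$ from the exponent, but the limit remains polynomial. Up to logarithms, it is $n^{1+1/(2\beta+1)}$.

## 6 Conclusions

Non-linearity limits the size of a portfolio even when the factors are strong and each asset is easy to fit. For networks of any fixed depth and width, the limit is $n^{1+1/(2\beta+d)}$ up to logarithms. It exceeds the sample size, but it is far below the limit for linear models. The cause is a weak factor formed by exposures that become active only at extreme factor values. Separate least squares fits can stop short of the limit, and a joint selection of the fits attains it.

# Appendix

## A Proofs

Let $\mathcal H$ be the Hilbert space of centered square integrable functions of $X_1$, with $\langle f,g\rangle:=\operatorname{Cov}(f(X_1),g(X_1))$. Other functions are regarded as elements of $\mathcal H$ after centering, so $\|\phi\|\le C\|\phi\|_{L^2(\mathcal X)}$. We write $\|\cdot\|_n$ for the empirical $L^2$ norm, $\phi^\wedge$ for the Fourier transform, and
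$$\|\phi\|_{H^\nu}^2:=\int_{\mathbb R^d}(1+|\xi|^2)^\nu|\phi^\wedge(\xi)|^2d\xi.$$

For a set $S$ of assets, let $\Phi_Sg:=(\langle f_j,g\rangle)_{j\in S}$ and $T_S:=\Phi_S^*\Phi_S$. We omit $S$ when it contains all assets, so that $\Sigma^f=\Phi\Phi^*$. Put
$$K:=\mathbb E[f_{\theta_1}\otimes f_{\theta_1}],\qquad M:=I+JK,\qquad\|\phi\|_*:=\|M^{-1/2}\phi\|\le\|\phi\|.$$

Let $\eta$ collect the parameters of layers $2,\dots,L+1$, and let $\mathcal O$ be the set of $\eta$ with all entries in $(1/2,1)$. For $\eta\in\mathcal O$, all pre-activations after the first layer exceed $1/2$. Hence
$$f_\theta(x)=F(\eta,z_1(x))\quad\text{for }\eta\in\mathcal O,\tag{A.1}$$
where $F$ is the polynomial obtained by replacing $\sigma(t)$ with $t^\beta$ in those layers. By the chain rule, $c\le\partial F/\partial z_{1,1}\le C$ for $\eta\in\mathcal O$ and bounded nonnegative $z_1$.

We use Lemma 1 of Oliveira (2010), which, as noted there, holds in separable Hilbert spaces. If $Z_1,\dots,Z_N$ are iid with $\|Z_1\|^2\le D$ and $\|\mathbb EZ_1\otimes Z_1\|\le1$, then for all $t\ge0$
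$$P\Big(\Big\|\frac1N\sum_iZ_i\otimes Z_i-\mathbb EZ_1\otimes Z_1\Big\|\ge t\Big)\le4N^2\exp\Big(-\frac{Nt^2}{16D+8Dt}\Big).\tag{A.2}$$

### A.1 Preliminary Lemmata

**Lemma A.1.** Let $J\le n^2$. For the full sample or its first half, wpa1,
$$\max_j\big(\|\hat f_j-f_j\|_n+\|\hat f_j-f_j\|_{L^2(\mathcal X)}\big)\le\epsilon_n,\qquad\|\hat\Sigma_u^{Th}-\Sigma_u\|\le2s_n\epsilon_n.$$
The bound on $\|\cdot\|_n$ also holds conditionally on the factors and weights, uniformly in their values.

**Proof.** Put $a_n:=\sqrt{\log n/n}$. The class $\mathcal F$ has a $1/n$-net in the supremum norm with at most $n^C$ elements. Condition on the factors and weights, and let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product. Subgaussian tail bounds and a union bound give, wpa1,
$$\|u_j\|_n\le C,\qquad|\langle u_j,g-f_j\rangle_n|\le Ca_n\|g-f_j\|_n$$
for all $j$ and all $g$ in the net. For $e:=\hat f_j-f_j$, the definition of least squares yields
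$$\|e\|_n^2\le2\langle u_j,e\rangle_n\le Ca_n\|e\|_n+C/n.$$
So $\|e\|_n\le Ca_n$. Bernstein's inequality gives, wpa1, $\int(g-g')^2p_X\le2\|g-g'\|_n^2+Ca_n^2$ for all pairs in the net. This proves the first claim.

By Bernstein's and the Cauchy–Schwarz inequalities, every residual second moment is within $Ca_n\le\epsilon_n$ of the corresponding entry of $\Sigma_u$, wpa1. Thresholding then recovers the zero entries exactly and the other entries within $2\epsilon_n$. Finally, the spectral norm of a symmetric matrix is at most its largest absolute row sum. **Q.E.D.**

**Lemma A.2.** The probability that $f_j$ has a kink in a given box of diameter $t$ in $\mathcal X$ is at most $Ct$.

**Proof.** Each pre-activation is its own bias plus a $C$-Lipschitz function that does not involve this bias. Given the other parameters, it changes sign on the box only if the bias lies in an interval of length $Ct$. If no pre-activation changes sign, the network agrees on the box with an element of $\mathcal P$. **Q.E.D.**

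**Lemma A.3.** For $\phi\in H^\nu(\mathbb R^d)$ and $g\in\mathcal H$,
$$\langle\phi,g\rangle^2\le C\|\phi\|_{H^\nu}^2\langle g,Kg\rangle.$$
Consequently, $K$ is injective and $\|\phi\|_*\le CJ^{-1/2}\|\phi\|_{H^\nu}$.

**Proof.** Let $\bar g:=gp_X$, extended by zero, and let $G(w,b):=\int\sigma(w'x-b)\bar g(x)dx$.

**Step 1.** Fix the first layer, and write its first unit as $\sigma(w'x-b)$. Consider the polynomial
$$\Pi(\eta):=\int F(\eta,z_1(x))\bar g(x)dx.$$
By (A.1), it equals $\langle f_\theta,g\rangle$ on $\mathcal O$.

Let $\eta_0$ have $W_2=0$ and all other entries equal to one. At $\eta_0$, the later pre-activations are positive constants. So the derivative of $\Pi$ with respect to $(W_2)_{11}$ at $\eta_0$ is $c_0G(w,b)$, where $c_0>0$ depends only on $\beta$ and the architecture.

On polynomials of bounded degree, every linear functional is bounded by a multiple of the $L^2(\mathcal O)$ norm. Thus $G(w,b)^2\le C\int_{\mathcal O}\Pi^2$. Integrating over the first layer and using $p_\Theta\ge1/\kappa$ gives
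$$\int_{[-1,1]^{d+1}}G^2\le C\langle g,Kg\rangle.$$
Let $b_0:=\sqrt d+1$. Since $G$ is positively homogeneous, it follows that
$$\int_{S^{d-1}}\int_{-b_0}^{b_0}G(w,b)^2\,db\,dw\le C\langle g,Kg\rangle,\tag{A.3}$$
with counting measure on $S^0$ when $d=1$.

**Step 2.** Take $\chi\in C_c^\infty(-b_0,b_0)$ equal to one on $[-\sqrt d,\sqrt d]$, and put $\varphi_\tau(t):=\chi(t)e^{-\mathrm i\tau t}$. Taylor's formula gives
$$\beta!\,\varphi_\tau(t)=\int\sigma(t-b)\varphi_\tau^{(\beta+1)}(b)db.$$
Set $t=w'x$ with $|w|=1$, and integrate against $\bar g$. By the Leibniz rule,
$$\beta!\,\bar g^\wedge(\tau w)=\sum_{k=0}^{\beta+1}\binom{\beta+1}{k}(-\mathrm i\tau)^k\int G(w,b)\chi^{(\beta+1-k)}(b)e^{-\mathrm i\tau b}db.$$
Plancherel's theorem in $b$ yields
$$\int(1+\tau^2)^{-\beta-1}|\bar g^\wedge(\tau w)|^2d\tau\le C\int_{-b_0}^{b_0}G(w,b)^2db.$$
For $\tau>0$, we have $\tau^{d-1}(1+\tau^2)^{-\nu}\le(1+\tau^2)^{-\beta-1}$. Polar coordinates and (A.3) therefore give
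$$\int(1+|\xi|^2)^{-\nu}|\bar g^\wedge(\xi)|^2d\xi\le C\langle g,Kg\rangle.$$
Since $\langle\phi,g\rangle=\int\phi\bar g$, the stated inequality follows by Cauchy–Schwarz. It implies injectivity. The last claim follows from $\|\phi\|_*=\sup_g\langle\phi,g\rangle/\langle g,Mg\rangle^{1/2}$ and $M\succeq JK$. **Q.E.D.**

**Proof of Lemma 1.** Take orthonormal $g_1,\dots,g_k\in\mathcal H$. By the law of large numbers, the matrix $(\langle g_a,Tg_b\rangle/J)_{a,b}$ converges to $(\langle g_a,Kg_b\rangle)_{a,b}$, which is positive definite by Lemma A.3. The first claim follows, since $T$ and $\Sigma^f$ have the same nonzero eigenvalues. For the second claim, let the $g_a$ span the centered coordinates of $X_1$. **Q.E.D.**

For $e\in L^2(\mathcal X)$, define
$$\operatorname{osc}_k(e)^2:=\sum_{Q\in\mathcal D_k}\min_{P\in\mathcal P}\|e-P\|^2_{L^2(Q^*)}.$$

**Lemma A.4.** For all $e\in L^2(\mathcal X)$,
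$$\|e\|_*\le CJ^{-1/2}\|e\|_{L^2(\mathcal X)}+C\sum_{k=0}^{k_J}2^{(k-k_J)\nu}\operatorname{osc}_k(e).$$

**Proof.** For each $k$, take smooth functions $\chi_Q$, $Q\in\mathcal D_k$, that are supported in $2Q$, sum to one on $\mathcal X$, and satisfy $|\partial^\alpha\chi_Q|\le C_\alpha2^{k|\alpha|}$. Let $\pi_Qe$ be the $L^2(Q)$ projection of $e$ onto $\mathcal P$, viewed as a polynomial on $\mathbb R^d$. Put
$$S_ke:=\sum_{Q\in\mathcal D_k}\chi_Q\pi_Qe,\qquad V_ke:=\sum_{Q\in\mathcal D_k}\sum_{Q'\in\mathcal D_{k+1}}\chi_Q\chi_{Q'}(\pi_{Q'}e-\pi_Qe).$$
On $\mathcal X$ we have $V_ke=S_{k+1}e-S_ke$. Hence, on $\mathcal X$,
$$e=S_0e+\sum_{k<k_J}V_ke+(e-S_{k_J}e).\tag{A.4}$$

Let $P_Q$ be the best polynomial approximation on $Q^*$. If $\chi_Q\chi_{Q'}\ne0$, then $Q'\subset Q^*$, and
$$\pi_{Q'}e-\pi_Qe=\pi_{Q'}(e-P_Q)-\pi_Q(e-P_Q).$$
By scaling and the equivalence of norms on $\mathcal P$, the derivatives of order $r$ of the corresponding term of $V_ke$ have $L^2(\mathbb R^d)$ norm at most $C_r2^{kr}\|e-P_Q\|_{L^2(Q^*)}$. The supports have bounded overlap, and each $Q$ occurs in boundedly many terms. Therefore
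$$\|V_ke\|_{H^r}\le C_r2^{kr}\operatorname{osc}_k(e)$$
for integers $r\ge0$. Hölder's inequality on the Fourier side extends this to $r=\nu$.

In the same way, $\|S_0e\|_{H^\nu}\le C\|e\|_{L^2(\mathcal X)}$. On $\mathcal X$ we also have
$$e-S_ke=\sum_Q\chi_Q\big[(e-P_Q)-\pi_Q(e-P_Q)\big],$$
so $\|e-S_ke\|_{L^2(\mathcal X)}\le C\operatorname{osc}_k(e)$.

Now bound the last term of (A.4) by its $L^2$ norm, apply Lemma A.3 to the other terms, and use $J^{1/2}\asymp2^{k_J\nu}$. **Q.E.D.**

**Lemma A.5.** Let $A:=\{1,\dots,\lceil J/2\rceil\}$. Wpa1,
$$M/4\preceq I+T_A\preceq I+T\preceq2M.$$

**Proof.** Each $f\in\mathcal F$ is bounded and Lipschitz, so $\operatorname{osc}_k(f)\le C2^{-k}$. Since $\nu\ge2$, Lemma A.4 gives $\|f\|_*\le Ch_J$.

Let $S$ be $A$ or the set of all assets. Apply (A.2) to $Z_j:=|S|^{1/2}M^{-1/2}f_j$, with $D=CJh_J^2$. We obtain
$$\|M^{-1/2}(T_S-|S|K)M^{-1/2}\|\le1/4,$$
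except with probability at most $4J^2\exp(-ch_J^{-2})\to0$. Finally, $I+|A|K\succeq M/2$. **Q.E.D.**

**Lemma A.6.** Let $\Psi$ and $\tilde\Psi=\Psi+E$ be bounded maps from a Hilbert space to $\mathbb R^J$. Then
$$\|(\Sigma_u+\tilde\Psi\tilde\Psi^*)^{-1}-(\Sigma_u+\Psi\Psi^*)^{-1}\|\le C\rho,\qquad\rho:=\|E(I+\Psi^*\Psi)^{-1/2}\|.$$

**Proof.** The number $\rho$ is the smallest constant such that
$$\|Eg\|\le\rho\,(\|g\|^2+\|\Psi g\|^2)^{1/2}\quad\text{for all }g.$$
Multiplying $\Psi$ and $E$ by $\Sigma_u^{-1/2}$ changes $\rho$ by a bounded factor, so we may assume $\Sigma_u=I$. The left side of the lemma is then at most one, so we may also assume $\rho\le1/2$. By the triangle inequality, the display then holds with $(2\rho,\tilde\Psi)$ in place of $(\rho,\Psi)$.

Let $R:=(I+\Psi\Psi^*)^{-1}$, and define $\tilde R$ similarly. For $g=\Psi^*Rz$, we have $\|g\|^2+\|\Psi g\|^2=z'(I-R)z\le\|z\|^2$. Hence $\|E\Psi^*R\|\le\rho$, and likewise $\|E\tilde\Psi^*\tilde R\|\le2\rho$. The identity
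$$R-\tilde R=\tilde R(E\Psi^*+\tilde\Psi E^*)R$$
gives the bound $3\rho$. **Q.E.D.**

**Lemma A.7.** Suppose that $r_n\sqrt{\log n}\to0$. Let $g=(g_1,\dots,g_J)'\in\mathcal F^J$ be nonrandom, and put $V:=\operatorname{Var}g(X_1)$ and $\Sigma:=\Sigma_u+V$. Let $\hat V$ be the sample covariance matrix of the $g(X_i)$ over the full sample or one half. Then, wpa1 uniformly in $g$,
$$\|\Sigma^{-1/2}(\hat V-V)\Sigma^{-1/2}\|\le Cr_n\sqrt{\log n}.$$

**Proof.** Take $x,x'\in\mathcal X$, and let $Q,Q'\in\mathcal D_{k_J}$ contain them. Put
$$\psi:=\frac{1_Q-1_{Q'}}{\operatorname{vol}(Q)\,p_X}\in\mathcal H.$$
Then $\|\psi\|^2\le Ch_J^{-d}$ and $|g_j(x)-g_j(x')-\langle g_j,\psi\rangle|\le Ch_J$.

The map $\Psi:\phi\mapsto(\langle g_j,\phi\rangle)_j$ satisfies $\Psi\Psi^*=V$, so $\|\Sigma^{-1/2}\Psi\|\le1$. Thus
$$\|\Sigma^{-1/2}(g(x)-g(x'))\|^2\le C(h_J^{-d}+Jh_J^2)\le Cnr_n^2.$$
Averaging over $x'$ gives the same bound for $Z_i:=\Sigma^{-1/2}(g(X_i)-\mathbb Eg(X_1))$. Apply (A.2) with $t=Cr_n\sqrt{\log n}$. Centering at the sample mean adds a term of norm $\|\bar Z\|^2$. Its expectation is at most $Cr_n^2$, so it is negligible by Markov's inequality. **Q.E.D.**

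### A.2 Proof of Theorem 1

Here $\Sigma_u=I$. Let $A$ be as in Lemma A.5, and let $B$ be its complement. Put $h:=(\Lambda/J)^{1/(2\nu)}$, with a large constant $\Lambda$ to be fixed in Step 2. Until then, constants do not depend on $\Lambda$.

**Step 1 (a weak factor at the vertex).** Choose $\gamma\in C_c^\infty(-1,3)$ such that $\gamma=1$ on $[0,1]$ and $\int_0^3\gamma(t)t^kdt=0$ for $0\le k\le\beta^L$. The moment conditions can be met by adding a polynomial multiple of a nonnegative bump supported in $(2,3)$. Let
$$g(x):=h^{-d/2}\prod_{m=1}^d\gamma\big((1-x_m)/h\big).$$
Then $\|g\|_{H^\nu}\le Ch^{-\nu}$. On $\mathcal X$, the function $g$ is supported in $[1-3h,1]^d$ and is orthogonal to $\mathcal P$.

Thus $\langle f_j,g\rangle=0$ unless $f_j$ has a kink in that cube. By Lemma A.2 and Chernoff's bound, at most $CJh$ assets have such a kink, wpa1. Subtracting a Taylor polynomial of degree $\beta-1$ shows that $|\langle f_j,g\rangle|\le Ch^{\beta+d/2}$ for every $j$. Hence, wpa1,
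$$z:=\Phi_Ag\quad\text{satisfies}\quad\|z\|^2\le CJh^{2\nu}=C\Lambda.\tag{A.5}$$

Define
$$\psi:=\Phi_A^*(I+\Phi_A\Phi_A^*)^{-1}z=g-(I+T_A)^{-1}g.$$
By Lemmata A.5 and A.3, wpa1,
$$\|\psi-g\|^2\le\langle g,(I+T_A)^{-1}g\rangle\le4\|g\|_*^2\le C/\Lambda.\tag{A.6}$$
Both $z$ and $\psi$ depend only on the weights of the assets in $A$.

**Step 2 (pairs of networks).** Put
$$\delta:=\min\{1,(nh^{2\beta+d})^{-1/2}\},\qquad t_0:=\frac h{8d},\qquad\Delta:=\frac{t_0}{2\lceil1/\delta\rceil}\asymp\delta h.$$
Write the pre-activation of the first unit in the first layer as $t-w'(\mathbf 1-x)$, where $\mathbf 1$ is the vector of ones. Define
$$\Theta_1:=\Big\{\theta:\ \eta\in\mathcal O,\ w\in\big[\tfrac1{4d},\tfrac1{2d}\big]^d,\ t\in[t_0,2t_0)\Big\}.$$
Let $\Theta_0\subset\Theta_1$ be the part on which $\lfloor(t-t_0)/\Delta\rfloor$ is even. Its volume is at least $ch$. For $\theta\in\Theta_0$, obtain $\theta^+$ by raising the bias of that unit by $\Delta$. The pairs $\{\theta,\theta^+\}$ partition $\Theta_1$.

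On $\Theta_1$, the pre-activation is at most $2t_0$ everywhere, nonpositive outside $[1-h,1]^d$, and at least $t_0/2$ on $[1-t_0,1]^d$. By (A.1), the difference $e_\theta:=f_{\theta^+}-f_\theta$ satisfies
$$c\delta h^\beta1_{[1-t_0,1]^d}\le e_\theta\le C\delta h^\beta1_{[1-h,1]^d}.\tag{A.7}$$
Since $g=h^{-d/2}$ on $[1-h,1]^d$, we get
$$\langle e_\theta,g\rangle\ge c\delta h^{\beta+d/2},\qquad\|e_\theta\|\le C\delta h^{\beta+d/2}.$$
Fix $\Lambda$ so large that (A.6) implies
$$\langle e_\theta,\psi\rangle\ge2\zeta\quad\text{for all }\theta\in\Theta_0,\qquad\zeta:=c\delta h^{\beta+d/2}.\tag{A.8}$$

**Step 3 (an estimate of $\Omega$ gives the loadings on $\psi$).** Block inversion gives
$$(\Omega_{BB})^{-1}=I+\Phi_B(I+T_A)^{-1}\Phi_B^*,\qquad-(\Omega_{BB})^{-1}\Omega_{BA}z=\Phi_B\psi.$$
On the event of Lemma A.5, we have $T_B\preceq8(I+T_A)$, and so $\|(\Omega_{BB})^{-1}\|\le9$.

For any estimator $\hat\Omega$, put $\hat y:=-(\hat\Omega_{BB})^{-1}\hat\Omega_{BA}z$, or $\hat y:=0$ if the inverse does not exist. If $\|\hat\Omega-\Omega\|\le1/18$, then $\|(\hat\Omega_{BB})^{-1}\|\le18$. Together with $\|\Omega\|\le1$ and (A.5), this gives
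$$\|\hat y-\Phi_B\psi\|\le C\|\hat\Omega-\Omega\|.\tag{A.9}$$

**Step 4 (these loadings cannot be estimated).** We use a version of Assouad's method (Tsybakov, 2009, Chapter 2). By Chebyshev's inequality, wpa1 at most $2nh^d+h^{-2\beta}$ of the $X_i$ lie in $[1-h,1]^d$. Condition on factors with this property, and on weights in $A$ that satisfy (A.8).

By (A.7), $\sum_ie_\theta(X_i)^2\le C$ and $\max_i|e_\theta(X_i)|\to0$. Let $q_\theta$ be the conditional density of the $n$ returns of an asset with weights $\theta$. Le Cam's inequality and (2) give
$$\int\min(q_\theta,q_{\theta^+})\ge\frac12\Big(\int\sqrt{q_\theta q_{\theta^+}}\Big)^2\ge\frac12\prod_i\Big(1-\frac\kappa2e_\theta(X_i)^2\Big)^2\ge c.$$

For $j\in B$, reveal $\theta_j$ if $\theta_j\notin\Theta_1$, and reveal only its pair otherwise. In the first case put $\xi_j:=0$. In the second, let $\xi_j$ be the smaller of the two posterior probabilities within the pair. The $\xi_j$ are iid, and
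$$\mathbb E\xi_j=\int_{\Theta_0}\int\min\{p_\Theta(\theta)q_\theta,\ p_\Theta(\theta^+)q_{\theta^+}\}\,d\theta\ge ch.$$

Given all returns and all revealed information, $\hat y$ is fixed and the $\theta_j$, $j\in B$, are independent. By (A.8), the events $\{|\hat y_j-\langle f_j,\psi\rangle|\ge\zeta\}$ are then independent and have probabilities at least $\xi_j$. Their number $N$ satisfies
$$\mathbb Ee^{-N}\le\mathbb E\prod_{j\in B}(1-\xi_j/2)\le e^{-cJh}.$$
Since $Jh\to\infty$, we have $N\ge cJh/2$ wpa1, uniformly over estimators. On this event,
$$\|\hat y-\Phi_B\psi\|^2\ge N\zeta^2\ge c\delta^2Jh^{2\nu}\ge c\delta^2.$$
With (A.9), this gives $\|\hat\Omega-\Omega\|\ge\min(1/18,c\delta)$ wpa1. Finally, $\delta\asymp\min(1,r_n)$. **Q.E.D.**

### A.3 Proof of Theorem 2

The hypothesis implies $J\le n^{4/3}$ for large $n$, so Lemma A.1 applies.

**Step 1 (congestion).** For $Q\in\mathcal D_k$, Lemma A.2 shows that the number of true networks with a kink in $Q^*$ is binomial with mean at most $CJ2^{-k}$. For $k\le k_J$, we have $J2^{-k}\ge cJ^{3/4}$, and there are at most $CJ$ cubes in total. Chernoff's bound and a union bound give $\Gamma(f_1,\dots,f_J)\le C$ wpa1.

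By Lemma A.1, the true networks are feasible in (3), wpa1. Hence also $\Gamma(\tilde f_1,\dots,\tilde f_J)\le C$. The errors $e_j:=\tilde f_j-f_j$ therefore satisfy
$$\|e_j\|_{L^2(\mathcal X)}\le2\epsilon_n,\qquad|B_Q|\le CJ2^{-k}\quad(Q\in\mathcal D_k,\ k\le k_J),$$
where $B_Q:=\{j:e_j\text{ has a kink in }Q^*\}$.

**Step 2 (errors of the fits).** Let $\alpha\in\mathbb R^J$ be any unit vector, and put $e:=\sum_j\alpha_je_j$. Then $\|e\|_{L^2(\mathcal X)}\le2\sqrt J\epsilon_n$. On $Q^*$, the terms with $j\notin B_Q$ sum to an element of $\mathcal P$. By Cauchy–Schwarz and the bounded overlap of the sets $Q^*$,
$$\operatorname{osc}_k(e)^2\le\sum_{Q\in\mathcal D_k}|B_Q|\sum_j\alpha_j^2\|e_j\|_{L^2(Q^*)}^2\le CJ2^{-k}\epsilon_n^2.$$
Lemma A.4 now gives
$$\|e\|_*\le C\epsilon_n\big(1+\sqrt{Jh_J}\big)\le Cr_n\sqrt{\log n}.$$

Define $\tilde\Phi$ from the $\tilde f_j$, and let $E:=\tilde\Phi-\Phi$. Then $E^*\alpha=e$. By Lemma A.5,
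$$\|E(I+T)^{-1/2}\|\le2\sup_{\|\alpha\|=1}\|E^*\alpha\|_*\le Cr_n\sqrt{\log n}.$$
For $\Sigma:=\Sigma_u+\tilde\Phi\tilde\Phi^*$, Lemma A.6 yields
$$\|\Sigma^{-1}-\Omega\|\le Cr_n\sqrt{\log n}.\tag{A.10}$$

**Step 3 (sampling error).** The second half of the sample is independent of the $\tilde f_j$. By Lemmata A.7 and A.1, wpa1,
$$\|\Sigma^{-1/2}(\tilde\Sigma_y-\Sigma)\Sigma^{-1/2}\|\le C\big(r_n+s_n/\sqrt n\big)\sqrt{\log n}=o(1).$$
So $\tilde\Sigma_y$ is invertible. Since $\|\Sigma^{-1}\|\le\kappa$, a bound of the same order holds for $\|\tilde\Sigma_y^{-1}-\Sigma^{-1}\|$. Combine this with (A.10). **Q.E.D.**

### A.4 Proof of Theorem 3

Let $\Psi$ and $\hat\Psi$ be the $J\times n$ matrices of true and fitted values, centered over time and divided by $\sqrt n$. Then $\hat\Sigma^f=\hat\Psi\hat\Psi'$.

**(i).** Lemma A.7 gives $\|(\Sigma_u+\Psi\Psi')^{-1}-\Omega\|\le Cr_n\sqrt{\log n}$, and $r_n\le\sqrt{J/n}$. By Lemma A.1, the Frobenius norm of $\hat\Psi-\Psi$ is at most $\sqrt J\epsilon_n$. By Lemma A.6, replacing $\Psi$ with $\hat\Psi$ changes the inverse by at most $C\sqrt J\epsilon_n$. Replacing $\Sigma_u$ with $\hat\Sigma_u^{Th}$ changes it by at most $Cs_n\epsilon_n$.

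**(ii).** The networks are $a(w'x+b)_++v$. Put $t_n:=n^{-1/(d+2)}$. By Chernoff's bound on a grid of mesh about $t_n/4$, wpa1 every cube in $\mathcal X$ of side $t\ge t_n$ contains between $cnt^d$ and $Cnt^d$ of the $X_i$. Condition on such factors.

We identify a function with its vector of values at the $X_i$, and write $|\cdot|_2$ for the Euclidean norm. Put
$$\lambda(t):=(nt^{d+2})^{1/2},\qquad h:=\Lambda t_n,\qquad\lambda:=\lambda(h)=\Lambda^{(d+2)/2}.$$
The constant $\Lambda\ge1$ is fixed in Step 3, and earlier constants do not depend on it.

**Step 1 (affine assets and kinks at a vertex).** Let $\Theta_2$ be the set of weights with
$$a\in[\tfrac12,1],\qquad w\in[-\tfrac1{4d},-\tfrac1{8d}]^d,\qquad b\in[\tfrac14,\tfrac12],\qquad|v|\le\tfrac14.$$
For $\theta\in\Theta_2$, the unit is active on all of $\mathcal X$. Hence $f_\theta(x)=\mu'(\mathbf 1-x)+v_0$, with $\mu:=-aw\in[\frac1{16d},\frac1{4d}]^d$ and $v_0\in[-\frac14,\frac34]$.

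Define the kink of depth $\tau$ by $\phi_{\tau,\mu}(x):=(\tau-\mu'(\mathbf 1-x))_+$. For $0\le\tau\le1/4$,
$$f^\tau:=f_\theta+\phi_{\tau,\mu}=(\mu'(\mathbf 1-x)-\tau)_++v_0+\tau\in\mathcal F.$$

Let $\mathcal K(t)$ consist of the functions $\phi_{\tau,\mu}(x)$ and $-\phi_{\tau,\mu}(-x)$ with $0\le\tau\le t$ and $\mu\in[\frac1{32d},\frac1{2d}]^d$. For a small constant $t^*$ and all $t\in[t_n,t^*]$, three facts hold.

(a) Every $\phi\in\mathcal K(t)$ has $|\phi|_2\le C\lambda(t)$. Indeed, it is bounded by $t$ and supported in a cube of side $32dt$.

(b) If $\phi\in\mathcal K(t)$ has depth $t$, then $|\phi+\ell|_2\ge c\lambda(t)$ for every affine $\ell$. To see this, note that $|\phi|\ge t/2$ on a cube of side $t$, so $|\phi|_2\ge c\lambda(t)$. Also $\sup_{\mathcal X}|\ell|\le Cn^{-1/2}|\ell|_2$, which gives $|\phi'\ell|\le Ct^{d/2}|\phi|_2|\ell|_2\le\frac12|\phi|_2|\ell|_2$.

(c) For $u\sim N(0,I_n)$, we have $\mathbb E\sup_{\phi\in\mathcal K(t)}|u'\phi|\le C\lambda(t)$. This is Dudley's entropy bound, since $(\tau/t,\mu)\mapsto\phi_{\tau,\mu}$ is $C\lambda(t)$-Lipschitz on a bounded subset of $\mathbb R^{d+1}$.

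**Step 2 (accuracy of least squares).** Fix $\theta\in\Theta_2$ and $\tau\in\{0,h\}$. Let $P_\tau$ be the law of one asset's returns when its regression function is $f^\tau$, and let $u\in\mathbb R^n$ be its errors. We claim that, for large $n$ and uniformly in $\theta$,
$$P_\tau\big(|\hat f-f^\tau|_2\le C\lambda^{3/4}\big)\ge1/2.\tag{A.11}$$

Lemma A.1, Lipschitz continuity and the cube counts give $\sup_{\mathcal X}|\hat f-f_\theta|=o_p(1)$. If a one-unit network is a nonconstant affine function on $\mathcal X$, its pre-activation is nonnegative there. By compactness of $\Theta$ and $\Theta_2$, it follows that
$$\hat a\hat w=-\mu+o_p(1),\qquad\min_{\mathcal X}(\hat w'x+\hat b)\ge-o_p(1).$$
Now use $y_+=y+(-y)_+$. Wpa1,
$$\hat f-f^\tau=\ell+\hat\phi-\phi_{\tau,\mu},$$
where $\ell$ is affine and $\hat\phi\in\mathcal K(t^*/2)$. The two forms in $\mathcal K$ correspond to the two signs of $\hat a$.

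Let $\hat\tau$ be the depth of $\hat\phi$, and let $D:=|\hat f-f^\tau|_2$. By (a) and (b), and since $\lambda\ge1$,
$$\lambda(\hat\tau)+|\ell|_2\le C(D+\lambda).$$
Let $u_{\rm aff}$ be the projection of $u$ onto the affine functions, and define
$$Z:=|u_{\rm aff}|_2+\sum_{k\ge0:\ 2^kt_n\le t^*}\lambda(2^kt_n)^{-3/2}\sup_{\phi\in\mathcal K(2^kt_n)}|u'\phi|.$$
By (c), $\mathbb EZ\le C$. The definition of least squares gives
$$D^2\le2u'(\hat f-f^\tau)\le CZ(D+\lambda)^{3/2}.$$
With probability at least $3/4$ we have $Z\le C$, and then $D\le C\lambda^{3/4}$. This proves (A.11).

**Step 3 (spurious kinks occur with positive probability).** Let $Q:=[1-h,1]^d$ and $Q':=Q-16h\mathbf 1$. Let $U(f)$ be the average of $f$ over the $X_i$ in $Q$, minus its average over the $X_i$ in $Q'$. Then
$$\sup_{f\in\mathcal F}|U(f)|\le Ch,\qquad|U(\phi)|\le Ch|\phi|_2/\lambda\ \text{ for all }\phi,\qquad U(f^h)-U(f^0)\ge3h/4.$$
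The last inequality holds because $\phi_{h,\mu}\ge3h/4$ on $Q$ and $\phi_{h,\mu}=0$ on $Q'$.

By (A.11), we can fix $\Lambda$ so large that the events
$$\mathcal B_\tau:=\{|U(\hat f)-U(f^\tau)|\le h/4\}$$
satisfy $P_\tau(\mathcal B_\tau)\ge1/2$ for $\tau\in\{0,h\}$. We change measure as in Brown and Low (1996). By Cauchy–Schwarz,
$$\tfrac14\le P_h(\mathcal B_h)^2\le P_0(\mathcal B_h)\exp(|\phi_{h,\mu}|_2^2)\le CP_0(\mathcal B_h).$$
The values of $U(\hat f)$ on $\mathcal B_0$ and $\mathcal B_h$ differ by at least $h/4$. So the variance of $U(\hat f)$ under $P_0$ is at least $ch^2$.

**Step 4 (the spurious factor).** Wpa1, at least $cJ$ assets have weights in $\Theta_2$. Condition on such weights, and put $y:=(U(\hat f_j))_{j\le J}$. Its coordinates are independent and bounded by $Ch$. Since $\Omega_{jj}\ge1/(\Sigma_y)_{jj}\ge c$,
$$\mathbb E\,y'\Omega y\ge\sum_j\Omega_{jj}\operatorname{Var}(y_j)\ge cJh^2.$$

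A convex 1-Lipschitz function of independent variables, each in an interval of length $t$, has variance at most $t^2$. This is the convex Poincaré inequality (Boucheron, Lugosi and Massart, 2013, Chapter 3). Applying it to $\|\Omega^{1/2}y\|$ and using Chebyshev's inequality gives $y'\Omega y\ge cJh^2$ wpa1.

On the other hand, the weights that define $U$ sum to zero. Hence $y=\hat\Psi\omega$ for a vector with $\|\omega\|^2\le Ch^{-d}$. For every $S\succ0$, it follows that $y'(\hat\Sigma^f+S)^{-1}y\le Ch^{-d}$. Since $\|y\|^2\le CJh^2$ and $h^{d+2}\asymp1/n$, for $C_1$ large we obtain
$$\|(\hat\Sigma^f+S)^{-1}-\Omega\|\ge\frac{cJh^2-Ch^{-d}}{CJh^2}\ge c.$$
**Q.E.D.**

## B Non-linear Additive Factor Models

**Proof of Theorem 4.** We apply the arguments of Appendix A in dimension one, with $\nu=\beta+1$. Lemmata A.1 and A.6 are unchanged, and Lemma A.2 applies to each component. The remaining changes are as follows.

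Lemma A.3 holds for functions $\phi$ of a single coordinate $x_m$. In Step 1, let $\eta$ refer to the $m$-th network. The other networks add to $\Pi$ a term that is constant in $\eta$, so the derivative is unchanged. In Step 2, replace $\bar g$ by its integral over the other coordinates. Lemma A.4 therefore holds for functions of one coordinate. The triangle inequality gives $\|f\|_*\le Ch_J$ on the additive class, and Lemma A.5 follows.

In Lemma A.7, move from $x$ to $x'$ one coordinate at a time. For coordinate $m$, take $Q$ and $Q'$ to be dyadic slabs in that coordinate. The other components cancel in $\langle g_j,\psi\rangle$, and $\|\psi\|^2\le C/h_J$. The bound becomes $C(h_J^{-1}+Jh_J^2)\le Cnr_n^2$.

For the upper bound, center the components of $e_j$ under Lebesgue measure. They are then orthogonal to each other and to constants, so each has $L^2$ norm at most $C\epsilon_n$. Centering changes neither their kinks nor their images in $\mathcal H$. Apply Steps 1 and 2 of Section A.3 to each coordinate, and add the $d$ bounds on $\|e\|_*$. Step 3 is unchanged.

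For the lower bound, use the construction of Section A.2 with $d=1$ in the first component. Under the uniform distribution, the other components are orthogonal to $g$, so (A.5) holds. In Step 4, their weights are revealed together with the pair. The rest of the proof is unchanged. **Q.E.D.**
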